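\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Id}{\mathbf{I}_{3}}
\newcommand{\Mb}{\overline{\mathbf{M}}}
\newcommand{\Up}{\boldsymbol{\Upsilon}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\rl}{\underline{r}}

\title{\LARGE \bf A Short Convergence Proof for a Nonlinear Inertial
Navigation Filter with Narrow Steady-State Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial navigation filters recover the attitude, position, and velocity
of a vehicle from biased inertial sensors and observed features. Ludher,
Tawhid, and Hashim gave such a filter on $\mathbb{SE}_{2}(3)$ and stated
a convergence theorem for all positive gains, assuming that the
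transformed errors stay bounded. The theorem is false as written, as a
uniformly spinning vehicle shows. This paper gives a short proof of all
its conclusions, for all positive gains and under the same boundedness
assumption, provided that the angular velocity is bounded, the linear
velocity grows at most polynomially, and the steady-state error bounds
obey two explicit inequalities. Sufficiently small equal bounds always
obey them, and neither inequality can be omitted.
\end{abstract}

\section{Introduction}

A vehicle without satellite positioning has to infer its attitude,
position, and linear velocity from onboard sensors, typically an inertial
measurement unit (IMU) and a camera that observes known features. Since
the gyroscope and the accelerometer are biased, their biases have to be
estimated as well.

Available solutions include the complementary attitude filter
\cite{mahony}, the invariant extended Kalman filter \cite{barrau}, and
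hybrid observers on $\mathbb{SE}_{2}(3)$ whose attitude error evolves
independently of the translational errors \cite{wang}. Shanbhag and Chang
\cite{shanbhag} estimate both biases using linear translational
corrections, with constant gains that depend on a bound on the angular
velocity. The prescribed performance method of \cite{bechlioulis} was
applied to navigation in \cite{hashim} and, with bias estimation, by
Ludher, Tawhid, and Hashim \cite{source}. The main result of the latter,
\cite[Theorem 1]{source}, is the subject of this paper. The only argument
for it known to us is the original one. It imports an attitude inequality
and tunes the parameters to make six matrices positive definite, using
several constants that are left unspecified.

That theorem cannot be proved in its literal form, because it is false.
What is proved here is a corrected form, and the contributions are the
following: (1) all three conclusions of the theorem are obtained for the
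unchanged filter and arbitrary positive gains, assuming bounded
transformed errors as in \cite{source}, bounded angular velocity,
polynomially bounded linear velocity, and two explicit conditions on the
steady-state bounds; (2) the proof needs no matrix tuning and no outside
result beyond Barbalat's lemma; and (3) counterexamples show that neither
condition can be dropped.

The tools are classical. Attitude is treated before translation, as in
\cite{wang}. The attitude Lyapunov function is that of \cite{source},
with its cross term replaced by a quaternion cross term of the kind used
in \cite{wen}. The translational function is of the type developed for
third-order equations by Barbashin and Ezeilo \cite{barbashin,ezeilo}.
The rotation of the vehicle leaves one extra term in its derivative,
which we bound by a second difference and the two-term rearrangement
inequality \cite{hlp}.

Section \ref{sec:frame} fixes the notation and the model. Section
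\ref{sec:filter} recalls the filter and proves the theorem. Section
\ref{sec:ex} contains the counterexamples, and Section \ref{sec:con} is a
summary.

\section{Navigation Framework\label{sec:frame}}

\subsection{Preliminaries}

For $x\in\mathbb{R}^{3}$, let $[x]_{\times}$ be the matrix of
$y\mapsto x\times y$. For $A\in\mathbb{R}^{3\times3}$, define
$\Up(A)\in\mathbb{R}^{3}$ by $[\Up(A)]_{\times}=\frac12(A-A^{\top})$, so
that
\begin{equation}
\Tr\{A[x]_{\times}\}=-2\Up(A)^{\top}x.\label{eq:trace}
\end{equation}
A $C^{1}$ curve $\tilde R$ in $\mathbb{SO}(3)$ has a $C^{1}$ unit
quaternion $(q_{0},q)$, unique up to sign, with
\begin{equation}
\tilde R=\Id+2q_{0}[q]_{\times}+2[q]_{\times}^{2}.\label{eq:quat}
\end{equation}
If $\dot{\tilde R}=\tilde R[x]_{\times}$, then
$\dot q=\frac12(q_{0}x+q\times x)$.

Constants implied by $O(\cdot)$ may depend on the solution but not on
time. A function is \emph{negligible} if it is $O(\exp(-\alpha t))$ for
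some $\alpha>0$, and $\doteq$ means equality up to a negligible function.
Negligible functions remain negligible when multiplied by polynomially
bounded ones. Barbalat's lemma \cite{khalil} is used in the following
form: a square integrable function on $[0,\infty)$ with bounded
derivative tends to zero.

\subsection{Navigation Dynamics and Measurements}

The attitude $R\in\mathbb{SO}(3)$, position $P$, and velocity $V$ obey
\begin{equation}
\dot R=R[\Omega]_{\times},\qquad\dot P=V,\qquad\dot V=Ra+\mathtt{g},
\label{eq:true}
\end{equation}
where $\mathtt{g}$ is gravity and the inputs $\Omega$ and $a$ are
continuous. The measurements are
\[
\Omega_{m}=\Omega+b_{\Omega},\quad a_{m}=a+b_{a},\quad
y_{i}=R^{\top}(p_{i}-P),
\]
with constant biases $b_{\Omega},b_{a}$ and fixed known features
$p_{1},\dots,p_{n}$.

\begin{assum}\label{as:feat}
The features do not all lie on one line.
\end{assum}

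\begin{assum}\label{as:motion}
$\|\Omega(t)\|\le\bar\Omega$ for a constant $\bar\Omega>0$, and
$\|V(t)\|$ is bounded by a polynomial in $t$.
\end{assum}

Assumption \ref{as:motion} is not stated in \cite{source}. Its second
part holds whenever $V$ or $a$ is bounded.

\subsection{Estimate, Error, and Measurements Setup}

Hats denote estimates. The errors are
\begin{gather*}
\tilde R=R\hat R^{\top},\quad\tilde P=P-\tilde R\hat P,\quad
\tilde V=V-\tilde R\hat V,\\
\tilde b_{\Omega}=b_{\Omega}-\hat b_{\Omega},\qquad
\tilde b_{a}=\hat b_{a}-b_{a}.
\end{gather*}
Given constant weights $s_{i}>0$, put
$p_{c}=\sum s_{i}p_{i}/\sum s_{i}$ and
\[
M=\sum s_{i}(p_{i}-p_{c})(p_{i}-p_{c})^{\top},\quad
\Mb=\Tr\{M\}\Id-M.
\]
Since $x^{\top}\Mb x=\sum s_{i}\|x\times(p_{i}-p_{c})\|^{2}$, Assumption
\ref{as:feat} makes the least eigenvalue $\lambda$ of $\Mb$ positive. The
filter uses the measured quantities
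$M\tilde R=\sum s_{i}(p_{i}-p_{c})y_{i}^{\top}\hat R^{\top}$ and
\begin{equation}
z=\frac{\sum s_{i}(p_{i}-\hat Ry_{i}-\hat P)}{\sum s_{i}}
=\tilde R^{\top}(P-p_{c})+p_{c}-\hat P.\label{eq:z}
\end{equation}
The vector $z$ is denoted by $\tilde R^{\top}\tilde P_{\varepsilon}$ in
\cite{source}. Write $\Up=\Up(M\tilde R)$ and
\[
e_{1}=\tfrac14\Tr\{M(\Id-\tilde R)\},\qquad[e_{2},e_{3},e_{4}]^{\top}=z.
\]

\begin{lem}\label{lem:quat}
If $(q_{0},q)$ is a unit quaternion of $\tilde R$, then
\[
e_{1}=\tfrac12q^{\top}\Mb q,\qquad q^{\top}\Up=q_{0}\,q^{\top}\Mb q.
\]
\end{lem}
\begin{proof}
By \eqref{eq:trace}, $q^{\top}\Up=-\frac12\Tr\{M\tilde R[q]_{\times}\}$.
Substitute \eqref{eq:quat} here and in $e_{1}$. Odd powers of
$[q]_{\times}$ are skew-symmetric and contribute nothing, while
$\Tr\{M[q]_{\times}^{2}\}=-q^{\top}\Mb q$.
\end{proof}

\section{Nonlinear Navigation Filter Analysis\label{sec:filter}}

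\subsection{Systematic Convergence}

For $i=1,\dots,4$, take positive constants
$\bar\delta_{i},\xi_{i}^{0},\xi_{i}^{\infty},\ell_{i}$, and let
\[
\xi_{i}(t)=(\xi_{i}^{0}-\xi_{i}^{\infty})\exp(-\ell_{i}t)+\xi_{i}^{\infty}.
\]
The prescribed bound on $|e_{i}|$ is $\rho_{i}=\bar\delta_{i}\xi_{i}$.
Its limit $r_{i}=\bar\delta_{i}\xi_{i}^{\infty}$ is the
\emph{steady-state bound}. With the symmetric choice
$\underline\delta_{i}=\bar\delta_{i}$ made in \cite[Theorem 1]{source},
the transformed errors $E_{i}$ and the factors $\Delta_{i}$ of that paper
are given by
\begin{equation}
e_{i}=\rho_{i}\tanh E_{i},\qquad\Delta_{i}=\cosh^{2}(E_{i})/\rho_{i}.
\label{eq:E}
\end{equation}
Thus $\dot E_{i}=\Delta_{i}(\dot e_{i}-e_{i}\dot\xi_{i}/\xi_{i})$. Set
$E_{R}=E_{1}$, $E_{P}=[E_{2},E_{3},E_{4}]^{\top}$,
$\Delta_{P}={\rm diag}(\Delta_{2},\Delta_{3},\Delta_{4})$, and
$\kappa=1+E_{1}\Delta_{1}\ge1$. Let $\bar r$ and $\rl$ be the largest and
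the smallest of $r_{2},r_{3},r_{4}$.

\subsection{Nonlinear Navigation Filter with Bias Compensation}

The filter of \cite{source} is
\begin{equation}
\begin{cases}
\dot{\hat R}=\hat R[\Omega_{m}-\hat b_{\Omega}]_{\times}
-[w_{\Omega}]_{\times}\hat R\\
\dot{\hat P}=\hat V-w_{\Omega}\times\hat P-w_{V}\\
\dot{\hat V}=\hat R(a_{m}-\hat b_{a})-w_{\Omega}\times\hat V-w_{a}\\
\dot{\hat b}_{\Omega}=-\gamma_{b}\kappa\hat R^{\top}\Up,\qquad
\dot{\hat b}_{a}=-\gamma_{a}\delta\hat R^{\top}E_{P}\\
w_{\Omega}=-k_{w}\kappa\Up\\
w_{V}=(p_{c}-z)\times w_{\Omega}-\ell_{P}z-k_{v}\Delta_{P}E_{P}\\
w_{a}=-\mathtt{g}+k_{a}(\delta[w_{\Omega}]_{\times}-\Delta_{P})E_{P}.
\end{cases}\label{eq:filter}
\end{equation}
Abbreviate $\gamma=\gamma_{a}\delta$ and
\[
\Gamma=\bar r^{2}\bar\Omega^{3}+(k_{v}+\ell_{P}\bar r^{2})\bar\Omega^{2}
+k_{a}\bar\Omega+\gamma\bar r.
\]

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:feat} and \ref{as:motion} hold, that the
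gains $k_{w}$, $k_{v}$, $k_{a}$, $\ell_{P}$, $\gamma_{b}$, $\gamma_{a}$,
$\delta$ are positive, and that
\begin{align}
r_{1}&\le\lambda/2,\label{eq:C1}\\
9\,\bar r^{3}\,\Gamma&\le k_{a}k_{v}\,\rl.\label{eq:C2}
\end{align}
Then every solution of \eqref{eq:true} and \eqref{eq:filter} on
$[0,\infty)$ with $E_{R},E_{P}\in\mathcal{L}_{\infty}$ satisfies, as
$t\to\infty$:
1) $E_{R}$, $E_{P}$, $\tilde V$, $\tilde b_{\Omega}$, and $\tilde b_{a}$
tend to zero, 2) $\tilde R\to\Id$, and 3) $\tilde P\to0$.
\end{thm}

For any gains and any $\bar\Omega$, both conditions hold once $r_{1}$ and
$\bar r$ are small enough, with the ratio $\bar r/\rl$ fixed. This is
achieved by lowering the $\xi_{i}^{\infty}$, which leaves the initial
bounds $\rho_{i}(0)$ unchanged.

\begin{proof}
Put $b=\hat R\tilde b_{\Omega}$ and
$v=\tilde R^{\top}\tilde V=\tilde R^{\top}V-\hat V$. Differentiating with
\eqref{eq:true}, \eqref{eq:z}, and \eqref{eq:filter} gives
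\begin{align}
\dot{\tilde R}&=\tilde R[w_{\Omega}-b]_{\times},\label{eq:dR}\\
\dot b&=(\hat R\Omega-w_{\Omega})\times b+\gamma_{b}\kappa\Up,
\label{eq:db}\\
\dot z&=v-\ell_{P}z-k_{v}\Delta_{P}E_{P}
+b\times\tilde R^{\top}(P-p_{c}),\label{eq:dz}\\
\dot v&=\hat R\tilde b_{a}-k_{a}\Delta_{P}E_{P}
+w_{\Omega}\times(k_{a}\delta E_{P}-v)\nonumber\\
&\quad+b\times\tilde R^{\top}V+(\tilde R^{\top}-\Id)\mathtt{g}.
\label{eq:dv}
\end{align}

\emph{Step 1: attitude.} By Lemma \ref{lem:quat}, \eqref{eq:E}, and
\eqref{eq:C1},
\[
\limsup_{t\to\infty}\|q\|^{2}
\le\frac{2r_{1}}{\lambda}\tanh\Big(\sup_{t}E_{R}\Big)<1.
\]
After a choice of sign, therefore, $q_{0}\ge c>0$ for large $t$, and then
$\|\Up\|\ge c\lambda\|q\|$ by Lemma \ref{lem:quat}. Since $E_{R}$ is
bounded, $\Delta_{1}$ and $\kappa$ are bounded, $E_{R}=O(\|q\|^{2})$, and
both $\Up$ and $w_{\Omega}$ are $O(\|q\|)$. Let
\[
\Ly_{R}=E_{R}^{2}+2e_{1}+\frac{\|b\|^{2}}{2\gamma_{b}}.
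\]
Equations \eqref{eq:trace} and \eqref{eq:dR} give
$\dot e_{1}=\frac12\Up^{\top}(w_{\Omega}-b)$. Together with \eqref{eq:db}
and $\dot\xi_{1}\to0$, this yields
\begin{align*}
\dot\Ly_{R}&=2\kappa\dot e_{1}+\kappa\Up^{\top}b+o(1)\|q\|^{2}\\
&=-k_{w}\kappa^{2}\|\Up\|^{2}+o(1)\|q\|^{2}.
\end{align*}
Moreover, for large $t$,
\begin{align*}
\tfrac{d}{dt}(q^{\top}b)
&=-\tfrac12q_{0}\|b\|^{2}+O(\|q\|\|b\|+\|q\|^{2})\\
&\le-\tfrac c4\|b\|^{2}+O(\|q\|^{2}).
\end{align*}
For small $\epsilon>0$, the function $\Ly_{R}+\epsilon q^{\top}b$ lies
between two positive multiples of $\|q\|^{2}+\|b\|^{2}$, and its
derivative is eventually at most a negative multiple of that sum. Hence
$q$ and $b$ are negligible, and so are $\tilde R-\Id$, $E_{R}$,
$\tilde b_{\Omega}$, and $w_{\Omega}$.

\emph{Step 2: translational energy.} The derivative of $\tilde b_{a}$ is
bounded, and the term $w_{\Omega}\times v$ in \eqref{eq:dv} is orthogonal
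to $v$. So $P$, $\tilde b_{a}$, $v$, and $\dot z$ are polynomially
bounded. Put $\beta=R\tilde b_{a}$ and, with components indexed by
$i=2,3,4$,
\begin{gather*}
x_{i}=r_{i}\tanh E_{i},\qquad
\Delta={\rm diag}\big(\cosh^{2}(E_{i})/r_{i}\big),\\
\phi=\Delta E_{P},\qquad f=\ell_{P}x+k_{v}\phi,\qquad u=v-f.
\end{gather*}
Here $x$, $\Delta$, $\phi$, and $f$ are bounded,
$\dot E_{P}=\Delta\dot x$, and
\begin{equation}
|x_{i}|\le\bar r|E_{i}|\le\bar r^{2}|\phi_{i}|.\label{eq:order}
\end{equation}
We have $x_{i}=(r_{i}/\rho_{i})e_{i}$, where $r_{i}/\rho_{i}-1$ and its
derivative are negligible. By Step 1, equations \eqref{eq:dz},
\eqref{eq:dv}, and the law for $\hat b_{a}$ thus reduce to
\begin{equation}
\dot x\doteq u,\quad\dot v\doteq\beta-k_{a}\phi,\quad
\dot\beta\doteq(R\Omega)\times\beta-\gamma E_{P}.\label{eq:red}
\end{equation}
Also $\dot f=D\dot x$, where $D$ is diagonal and bounded. Since
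$d\phi_{i}/dE_{i}\ge\Delta_{ii}\ge1/\bar r$, its entries satisfy
\begin{equation}
D_{ii}\ge k_{v}\Delta_{ii}^{2}\ge(k_{v}/\bar r)\Delta_{ii}.\label{eq:D}
\end{equation}
Regard $f_{i}$ as a function of $E_{i}$, let $F_{i}$ be a primitive of
it, and define
\begin{align*}
\Ly_{1}&=\tfrac{1}{2\gamma}\|\beta\|^{2}+E_{P}^{\top}v
-\textstyle\sum_{i}F_{i}(E_{i}),\\
\Ly_{2}&=\tfrac12\|u\|^{2}+\tfrac{k_{a}}{2}\|E_{P}\|^{2}-\beta^{\top}x.
\end{align*}
From \eqref{eq:red},
\begin{align*}
\dot\Ly_{1}&\doteq u^{\top}\Delta u-k_{a}\phi^{\top}E_{P},\\
\dot\Ly_{2}&\doteq-u^{\top}Du+\gamma x^{\top}E_{P}
-x^{\top}\big((R\Omega)\times\beta\big).
\end{align*}
Let $\Ly_{PV}=k_{v}\Ly_{1}+\bar r\Ly_{2}$ and
$J(T)=\int_{0}^{T}\phi^{\top}E_{P}\,dt\ge0$. By \eqref{eq:D}, the terms
in $u$ make a nonpositive contribution to $\dot\Ly_{PV}$. Using
\eqref{eq:order} and integrating,
\begin{multline}
\Ly_{PV}(T)+(k_{a}k_{v}-\gamma\bar r^{3})J(T)\\
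\le\bar r\bar\Omega\int_{0}^{T}\|\beta\|\|x\|\,dt+O(1).\label{eq:energy}
\end{multline}

\emph{Step 3: the rotation term.} Let $h=2/\bar\Omega$ and
$K(\tau)=(h-|\tau|)/h^{2}$. All integrals in $\tau$ are over $[-h,h]$,
and $t\ge h$. One has
\[
\textstyle\int K=1,\qquad\int|K'|=\bar\Omega,\qquad\int|\tau|K=h/3.
\]
Since $\beta=R\tilde b_{a}$ and
$\|\dot{\tilde b}_{a}\|=\gamma\|E_{P}\|$,
\[
\|\beta(t+\tau)-\beta(t)\|\le\bar\Omega|\tau|\,\|\beta(t)\|
+\gamma\Big|\int_{t}^{t+\tau}\|E_{P}\|\Big|.
\]
Hence the average $\bar\beta(t)=\int K(\tau)\beta(t+\tau)\,d\tau$
satisfies
\[
\tfrac13\|\beta(t)\|\le\|\bar\beta(t)\|
+\gamma\int K_{1}(\tau)\|E_{P}(t+\tau)\|\,d\tau,
\]
where $K_{1}(\tau)=\int_{|\tau|}^{h}K$ has integral $h/3$. Substituting
$\beta\doteq\dot v+k_{a}\phi$ in $\bar\beta$, integrating by parts, and
using $v\doteq\dot x+f$ gives
\begin{multline*}
\bar\beta(t)\doteq\frac{x(t+h)-2x(t)+x(t-h)}{h^{2}}\\
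+\int\big(k_{a}K(\tau)\phi(t+\tau)-K'(\tau)f(t+\tau)\big)d\tau.
\end{multline*}
By \eqref{eq:order} it follows that, up to a negligible term,
\begin{equation}
\|\beta(t)\|\le3\int\|\phi(t+\tau)\|\,d\nu(\tau).\label{eq:obs}
\end{equation}
Here $\nu$ is the even positive measure with atoms of size
$(1,2,1)\bar r^{2}/h^{2}$ at $(-h,0,h)$ and with density
$(k_{v}+\ell_{P}\bar r^{2})|K'|+k_{a}K+\gamma\bar rK_{1}$. Its total mass
$m$ satisfies $\bar\Omega m=\Gamma-\gamma\bar r/3$.

Let $N=\max_{i=2,3,4}|E_{i}|$ and $H=N\cosh^{2}N$. Then
\[
\|x\|\le\sqrt3\,\bar rN,\quad\|\phi\|\le\sqrt3\,H/\rl,\quad
HN\le\bar r\,\phi^{\top}E_{P}.
\]
Because $H$ increases with $N$, for any two times $t,t'$,
\[
H(t')N(t)+H(t)N(t')\le H(t)N(t)+H(t')N(t').
\]
Take $t'=t+\tau$ and integrate with respect to $d\nu(\tau)\,dt$ over
$h\le t\le T$. As $H$ and $N$ are bounded, shifting $t$ by at most $h$
changes each integral by $O(1)$. As $\nu$ is even, the two terms on the
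left then have the same integral up to $O(1)$. Thus
\[
\int_{h}^{T}\!\!\int H(t+\tau)N(t)\,d\nu\,dt\le m\bar rJ(T)+O(1),
\]
and \eqref{eq:obs} gives
\begin{equation}
\int_{0}^{T}\|\beta\|\|x\|\,dt\le\frac{9m\bar r^{2}}{\rl}J(T)+O(1).
\label{eq:rot}
\end{equation}

\emph{Step 4: convergence.} Condition \eqref{eq:C2} implies
$9\bar r^{3}\bar\Omega m/\rl\le k_{a}k_{v}-3\gamma\bar r^{3}$. So
\eqref{eq:energy} and \eqref{eq:rot} yield
\[
\Ly_{PV}(T)+2\gamma\bar r^{3}J(T)\le O(1).
\]
Since $E_{P}$ is bounded,
\[
\Ly_{PV}=\tfrac{k_{v}}{2\gamma}\|\beta\|^{2}+\tfrac{\bar r}{2}\|u\|^{2}
+O(1+\|\beta\|+\|u\|).
\]
Therefore $u$ and $J$ are bounded. Thus $\dot E_{P}\doteq\Delta u$ is
bounded and $\int_{0}^{\infty}\|E_{P}\|^{2}\le\bar r\sup J<\infty$, so
$E_{P}\to0$ by Barbalat's lemma. Consequently $z,x,\phi,f\to0$. Then
$\beta\to0$ by \eqref{eq:obs}, $\dot v\to0$ by \eqref{eq:red}, and
\[
v(t)=\int_{t}^{t+1}\!v+o(1)=x(t+1)-x(t)+o(1)\to0.
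\]
Finally, $\tilde b_{a}=R^{\top}\beta$, $\tilde V=\tilde Rv$, and
$\tilde P=\tilde Rz+(\Id-\tilde R)p_{c}$ all tend to zero.
\end{proof}

\begin{rem}
Condition \eqref{eq:C1} served only to keep $q_{0}$ away from zero. Since
$1+\Tr\{\tilde R\}=4q_{0}^{2}$, it can be replaced by
$\liminf_{t\to\infty}\Tr\{\tilde R\}>-1$, which is also necessary for
conclusion 2).
\end{rem}

\section{Counterexamples\label{sec:ex}}

The statement of \cite[Theorem 1]{source} has neither \eqref{eq:C1} nor
\eqref{eq:C2}. It asks instead that
$\bar\delta_{i},\xi_{i}^{0}>|e_{i}(0)|$ and that $\tilde R(0)$ avoid an
exceptional set, which we take to be the set of half-turns, as in
\cite[Definition 3]{hashim}. Both examples below meet these requirements,
satisfy Assumptions \ref{as:feat} and \ref{as:motion}, and have bounded
$E_{R}$ and $E_{P}$.

\subsection{A Spinning Vehicle}

Take any positive gains, any $r_{1}$, and $r_{2}=r_{3}=r_{4}=r$. Put
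\[
A=\ell_{P}+k_{v}/r^{2},\qquad B=k_{a}/r^{2},\qquad C=\gamma/r,
\]
and assume $AB\ne C$, which holds for all small $r$. Let the vehicle
hover while spinning at a constant rate $\omega$ about the third inertial
axis, and start with $\tilde R=\Id$ and $\tilde b_{\Omega}=0$. These two
equalities persist.

First let $\xi_{i}^{0}=\xi_{i}^{\infty}$. Then \eqref{eq:red} holds
exactly and is an analytic autonomous system. The subspace on which
$x,v,\beta$ are perpendicular to the spin axis is invariant. Identifying
the perpendicular plane with $\mathbb{C}$, with imaginary unit $j$, the
linearization on this subspace is
\[
\dot x=v-Ax,\qquad\dot v=\beta-Bx,\qquad\dot\beta=j\omega\beta-Cx.
\]
As a real system, its eigenvalues are the roots of
\[
\chi(s)=(s-j\omega)(s^{2}+As+B)+C
\]
and their conjugates. For real $\sigma$, one has $\chi(j\sigma)=0$
exactly when $\sigma^{2}=B$ and $A\sigma(\sigma-\omega)=C$. Hence, at
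\[
\omega_{*}=\sqrt B-\frac{C}{A\sqrt B}\ne0,
\]
the only root on the imaginary axis is $j\sqrt B$. At this root
${\rm Re}\,\chi'=-2C/A$ and $\partial\chi/\partial\omega=A\sqrt B$, so it
is simple and ${\rm Re}\,(ds/d\omega)>0$.

Hopf's theorem \cite{marsden} concerns an analytic one-parameter family
of vector fields vanishing at the origin. If, at one parameter value, the
only eigenvalues on the imaginary axis are a simple nonzero conjugate
pair, and this pair crosses the axis with nonzero speed, then arbitrarily
small nonconstant periodic orbits exist for parameter values arbitrarily
close to that one. So there are rates $\omega$ arbitrarily close to
$\omega_{*}$ at which the errors can stay small and oscillate forever.

The same happens with strictly decreasing bounds. Append the states
$\eta_{i}=\xi_{i}-\xi_{i}^{\infty}$, which obey
$\dot\eta_{i}=-\ell_{i}\eta_{i}$. A point of the periodic orbit, with
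$\eta=0$, is fixed by the flow over one period. Any fixed point of a
smooth local diffeomorphism attracts a local invariant manifold tangent
to the spectral subspace of the eigenvalues inside the unit circle
\cite{shub}. The $\eta$-equations are decoupled and contracting, so this
subspace projects onto the whole $\eta$-space. The manifold therefore
contains points with all $\eta_{i}>0$, and their solutions approach the
periodic orbit.

Thus \eqref{eq:C2} cannot be omitted. For fixed gains and $r\to0$, it
admits rates up to $\bar\Omega\sim\sqrt{k_{a}}/(3r)$, whereas
$\omega_{*}\sim\sqrt{k_{a}}/r$. For equal bounds, the admitted rate is
therefore asymptotically within a factor of three of the best possible.
For instance, with the gains $k_{v}=k_{a}=\ell_{P}=4$, $\gamma_{a}=3$,
$\delta=0.15$ of \cite{source} and $r=0.32$, condition \eqref{eq:C2}
holds for $\bar\Omega=1.5$ rad/s, and $\omega_{*}\approx6.24$ rad/s.

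\subsection{A Wide Attitude Bound}

Place six features at plus and minus the coordinate unit vectors, with
$s_{i}=\frac12$. Then $p_{c}=0$, $M=\Id$, $\lambda=2$, and $e_{1}\le1$.
Take any positive gains and any $r_{1}>1=\lambda/2$, with
$\bar\delta_{1}>1$ and $\xi_{1}^{0}>\max\{1,\xi_{1}^{\infty}\}$. Then
$E_{R}$ is bounded along every solution.

Let the vehicle rest at the origin with $R=\Id$, and let $\mathbf{n}$ be
a unit vector parallel to $\mathtt{g}$. By
\eqref{eq:dR}--\eqref{eq:dv}, there are solutions with
$z=v=\tilde b_{a}=0$, $\tilde R=\exp(\theta[\mathbf{n}]_{\times})$, and
$b=\zeta\mathbf{n}$, where
\[
\dot\theta=-k_{w}\kappa\sin\theta-\zeta,\qquad
\dot\zeta=\gamma_{b}\kappa\sin\theta.
\]
Consider the triangle
\[
\theta\le\pi,\qquad\zeta\le0,\qquad
\theta+k_{w}\zeta/\gamma_{b}\ge\pi/2.
\]
In it, $\theta+k_{w}\zeta/\gamma_{b}$ has derivative $-\zeta\ge0$, so a
solution can leave only through a leg, $\theta=\pi$ or $\zeta=0$. The
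vertex $(\pi,0)$ is an equilibrium, and at every other point of a leg the
flow crosses that leg strictly outward.

Start solutions on the hypotenuse at $t=0$. The starting points that exit
through either given leg form a relatively open set. These two sets are
disjoint, and each contains an endpoint of the hypotenuse. By
connectedness, the solution from some interior point of the hypotenuse
never exits. For it, $\theta(0)\in(\pi/2,\pi)$, so $\tilde R(0)$ is not a
half-turn, and yet $\theta(t)\in[\pi/2,\pi]$ for all $t$. Hence
$\tilde R\not\to\Id$, and the constant $1/2$ in \eqref{eq:C1} cannot be
increased.

\section{Conclusion\label{sec:con}}

The convergence theorem of \cite{source} fails as stated. All of its
conclusions hold, for arbitrary positive gains, under Assumption
\ref{as:motion} and the conditions \eqref{eq:C1} and \eqref{eq:C2} on the
steady-state bounds. The proof consists of one attitude Lyapunov
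function, one translational energy balance, and one averaging estimate.
As in \cite{source}, boundedness of the transformed errors is assumed
rather than proved. Condition \eqref{eq:C2} is sufficient and cannot be
dropped, but it is not claimed to be the exact threshold.

\end{document}
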